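# On the Approximation Efficiency of Compositional Nonparametric Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how well a sum-product tree with $k$ weighted leaves approximates a smooth function of $p$ covariates. Consider the Fourier basis truncated at frequency $q$, functions with $s$ derivatives in $L_u$, and error in $L_r$. We show that the worst-case error has exact order
$$(k\log k)^{-s/p}+(kq)^{-s+p(1/u-1/r)_+},$$
uniformly in $k$ and $q$. We also show that the arithmetic formula size needed to approximate Hölder functions of $p\ge2$ variables within $\varepsilon$ is $\Theta(\varepsilon^{-p/s}/\log(1/\varepsilon))$, which is asymptotically below the classical parameter count. As a consequence, least squares over trees attains the minimax regression rate with no logarithmic loss, using the smallest possible order of leaves.

## 1 Introduction

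Series and spline methods approximate a function of smoothness $s$ in $p$ covariates within $O(k^{-s/p})$ by using $k$ coefficients. No method that selects $k$ parameters continuously does better [4]. Xu, Honorio and Wang [19] proposed a more flexible model, with the aim of obtaining concise predictors. It is a binary tree whose internal nodes add or multiply, and whose leaves apply a weighted basis function to one covariate. They showed that $O(k\log(pq)+\log k!)$ samples suffice to compete with the best tree, and they let $k$ and $q$ grow with the sample size. Their analysis does not say how good the best tree is.

We ask how concise such a tree can be. The answer is a single formula, whose special cases behave quite differently:

- **Hölder functions of $p\ge2$ covariates.** The error has order $(k\log k)^{-s/p}$. The three basis functions $1,\cos x,\sin x$ attain this rate, and the entire Fourier basis does not improve it.
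- **Hölder functions of one covariate.** The error has order $(k\min(q,\log k))^{-s}$. More basis functions help until $q$ reaches $\log k$.
- **Spatially inhomogeneous functions.** The basis may have to grow polynomially. For two covariates, $s\in(1,2)$ derivatives in $L_2$ and uniform error, the rate is $(k\log k)^{-s/2}+(kq)^{1-s}$.

We make four contributions. First, we construct trees with weights in $[-1,1]$ that attain the rate in the abstract whenever $s>p(1/u-1/r)_+$. Second, we prove a matching lower bound, which allows arbitrary real weights and $q=\infty$. Third, we transfer both bounds for Hölder functions to ordinary arithmetic formulas. Finally, we apply them to regression. The logarithm gained in approximation cancels the one lost in estimation, and the $\log k!$ term in the sample complexity turns out to be necessary for weights in $[-1,1]$.

To our knowledge, the best previous upper bound in this model was $O(k^{-s/p})$ for Hölder functions, from Jackson's theorem and Horner's rule. Recent work on expression trees studies generalization [9, 13], approximation with an exp-log gate [6], and description length for univariate Lipschitz functions [18]. The approximate complexity of smooth functions was studied by Gashkov [5]. Vegner and Gashkov obtained sharp orders with real constants and an absolute-value gate, both for circuits approximating univariate Lipschitz functions [16] and for formulas computing Boolean functions [17]. We have had only partial access to this Russian literature, and we know of no result in it that gives our Corollary 1. Deep networks beat the classical rate by extracting many bits from one weight [14, 20]. That technique is unavailable here, because a sum-product tree is affine in each weight.

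Several of our tools are borrowed. Grouping equal rows of a table is due to Lupanov [10], and Maass [11] used related ideas to store $\log k$ bits per weight in threshold networks. Computing to first order in a small parameter comes from border complexity [1]. Our allocation of accuracy across scales follows Birman and Solomyak [2], in the form used by Siegel [14]. Lower bounds from sign patterns appear in [14, 20]. The main new step is a linear-size table lookup by sums and products (Lemma 3). It holds on the whole domain and combines with the factorization of the Fejér kernel.

Section 2 defines the model. Sections 3 and 4 give the sufficient and the necessary number of leaves. Section 5 treats regression.

## 2 Compositional Trees for the Approximation Problem

We work on $\mathbb T^p$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$, with the uniform probability measure. Logarithms are in base 2. Unless stated otherwise, constants depend only on $p,s,u,r$. The *degree* of a trigonometric polynomial is its largest frequency in any one covariate.

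**The Trees.** For $q\in\{1,2,\dots,\infty\}$, let $\Phi_q=\{1\}\cup\{\cos ix,\sin ix:1\le i\le q\}$. A tree has internal nodes labeled $+$ or $*$, and leaves $w\phi(x_j)$ with $\phi\in\Phi_q$. Let $\mathcal W_{k,q}$ be the set of functions computed with at most $k$ leaves and real weights. Let $\mathcal T_{k,q}\subseteq\mathcal W_{k,q}$ be the set obtained when all weights lie in $[-1,1]$. (In [19], $k$ counts operations and is smaller by one.)

The constraint $|w|\le1$ is the one used by the algorithm of [19]. The generalization bound of [19] assumes the stronger constraint $\|\mathbf w\|_1\le1$, which we do not impose. Under it, by Lemma 1 of [19], the absolute Fourier coefficients of every tree sum to at most one. For $s<p/2$, the worst-case error on a Hölder ball would then not tend to zero.

**The Smoothness Class.** Throughout, $D$, $L$ and $M$ are powers of two. For $s>0$ and $1\le u\le\infty$, let $\mathcal B^s_u$ consist of all sums
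$$f=\sum_{D=1,2,4,\dots}f_D,\qquad \deg f_D\le D,\qquad \|f_D\|_u\le D^{-s}.$$
Up to constants, this is the unit ball of the Besov space $B^s_{u,\infty}$. It contains a multiple of the corresponding Sobolev ball and, when $u=\infty$, of the Hölder ball [12]. We measure error in $L_r$, $1\le r\le\infty$, and we assume
$$s_*:=s-p(1/u-1/r)_+>0 .$$
Define $R(k,q)=(k\log k)^{-s/p}+(kq)^{-s_*}$.

**Fejér Sums.** The normalized Fejér kernel is
$$\kappa_D(x)=\frac{1-\cos Dx}{D^2(1-\cos x)}=\frac1D\sum_{|i|<D}\Big(1-\frac{|i|}D\Big)\cos ix .$$
It satisfies $0\le\kappa_D\le\kappa_D(0)=1$, $\int\kappa_D=1/D$ and $|\kappa_D'|\le D$. Its $D$ translates by multiples of $2\pi/D$ sum to one. Factoring $z^D-1$ gives
$$2-2\cos Dx=\prod_{b=0}^{D-1}\big(2-2\cos(x-\tfrac{2\pi b}D)\big),\qquad \kappa_D(x)=D^{-2}\prod_{b=1}^{D-1}\big(2-2\cos(x-\tfrac{2\pi b}D)\big).\tag{1}$$
The quotient form gives
$$\kappa_{LM}(x)=\kappa_L(x)\kappa_M(Lx),\qquad \kappa_L(x)=\prod_{0\le i<\log L}\frac{1+\cos 2^ix}{2}.\tag{2}$$

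For $a\in\mathbb Z_D^p$, write $\xi_a=2\pi a/D$. For a real array $c=(c_a)$ and a shift $\theta\in\mathbb T^p$, define
$$F_{D,\theta}\,c\,(x)=\sum_a c_a\prod_{j=1}^p\kappa_D(x_j-\theta_j-\xi_{a,j}),\qquad |c|_r=\Big(D^{-p}\sum_a|c_a|^r\Big)^{1/r}.$$
Finally, let $\Theta_D=\frac{\pi}{2D}\{0,1,2,3\}^p$ and $\mu_{D,\theta}(x)=\prod_j\frac14\big(1+2\cos D(x_j-\theta_j)\big)$.

**Lemma 1.** *Let $1\le u\le r\le\infty$. Then $\|F_{D,\theta}c\|_r\le|c|_r$. If $\deg h\le D$ and $c^\theta_a=h(\theta+\xi_a)$, then*
$$h=\sum_{\theta\in\Theta_D}\mu_{D,\theta}F_{D,\theta}c^\theta,\qquad |c^\theta|_u\le3^p\|h\|_u,\qquad \|h\|_r\le9^pD^{p(1/u-1/r)}\|h\|_u .$$

*Proof sketch.* Discretize the de la Vallée Poussin convolution. ∎

(Appendix A proves Lemmas 1–6 in full.)

## 3 Sufficient Number of Leaves

In this section, we show that a Fejér sum whose coefficients carry $H$ bits needs only about $H/\log D$ leaves. We then apply this at every scale.

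**Trees for Fejér Sums.** Let $\mathrm{sz}(g)$ be the least $k$ with $g\in\mathcal T_{k,q}$. It is subadditive under sums and products. A constant $\lambda$ has size $O(\log(2+|\lambda|))$, because $2=1+1$.

We also allow leaves labeled by an indeterminate $\eta$. Let $\mathrm{sz}'(g)$ be the least number of leaves of such a tree, with weights in $[-1,1]$, whose value is $\eta g+O(\eta^2)$ as a polynomial in $\eta$. Then
$$\mathrm{sz}'(g)\le\mathrm{sz}(g)+1,\qquad \mathrm{sz}'(g+h)\le\mathrm{sz}'(g)+\mathrm{sz}'(h),\qquad \mathrm{sz}'(gh)\le\mathrm{sz}(g)+\mathrm{sz}'(h).$$

**Lemma 2.** *If $\mathrm{sz}'(g)\le S$ for an integer $S$, then some $\tilde g\in\mathcal T_{5S,q}$ satisfies $\|g-\tilde g\|_\infty\le2^{-S}$.*

*Proof sketch.* Set $\eta=4^{-S}$ and multiply by $4^S$. ∎

A tree cannot reuse a subtree. Nevertheless, the next lemma lets many terms share one copy of an expensive function.

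**Lemma 3.** *Let $P_1,\dots,P_M$ have size $O(1)$, and let $\mathcal Q$ be a family of functions whose sizes sum to $Z$. For each $i$, choose $Q_{i,1},\dots,Q_{i,n_i}\in\mathcal Q$, where $0\le n_i\le T$. Then*
$$\mathrm{sz}'\Big(\sum_{i=1}^M\sum_{t=1}^{n_i}Q_{i,t}\prod_{b\ne i}P_b\Big)\le C\Big(M+\sum_in_i\Big)+TZ .$$

*Proof sketch.* Group the factors $P_i$ by the function assigned to them, and perturb each group once. The product rule generates the sum. ∎

The next two lemmas handle sparse arrays and arrays with small integer entries. We fix $\nu=1/20$.

**Lemma 4.** *We have $\mathrm{sz}(\mu_{D,\theta})\le C(1+D/q)$. If $c$ has at most $m$ nonzero entries, each of modulus at most $K$, where $m\ge1$ and $K\ge2$, then*
$$\mathrm{sz}(F_{D,\theta}c)\le C\big(D/q+m\log(KD)\big).$$

*Proof sketch.* Halve the support recursively, extracting common factors. ∎

**Lemma 5.** *Let $D\ge2$, $N=D^p$ and $m\ge1$. Let $z$ be an integer array with $\max_a|z_a|\le D^\nu$ and $\sum_a|z_a|\le m$. Put $H=\min(m,N)\,(1+|\log(m/N)|)$. Then there is a function $g$ with $\|g-F_{D,\theta}z\|_\infty\le D^{-\nu}$ and*
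$$\mathrm{sz}'(g)\le C\big(H/\log D+ND^{-\nu}+D/q\big).$$
*For $p\ge2$, one can take $g=F_{D,\theta}z$.*

*Proof sketch.* Cut $z$ into chunks of $\Theta(\log D)$ bits. Few distinct chunks exist, so Lemma 3 charges $O(1)$ leaves for each occurrence. ∎

**Multiscale Approximation.** We now state the upper bound.

**Theorem 1.** *For all $k\ge2$, $1\le q\le\infty$ and $f\in\mathcal B^s_u$, there is $g\in\mathcal T_{k,q}$ with $\|f-g\|_r\le C\,R(k,q)$. If $s>p/u$, we can also require $\|g\|_\infty\le B_0$ for a constant $B_0$.*

*Proof.* If $r<u$, replace $r$ by $u$, which leaves $s_*$ unchanged. So assume $u\le r$. By Lemma 1, $\|f_D\|_r\le CD^{-s_*}$. Hence the zero function works for bounded $k$. It suffices to build, for large $k$, a tree with $O(k)$ leaves and error $O(R(k,q))$.

Let $D_0$ be the least power of two with $N_0:=D_0^p\ge k\log k$. Discard the levels $D>kq$, at a cost of $C(kq)^{-s_*}$. If $u=\infty$, also discard the levels $D>D_0$, at a cost of $CD_0^{-s}$. Since $s_*>0$, we can fix $\gamma\in(0,1]$ with
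$$(p+\gamma)(1/u-1/r)\le s-\gamma .$$

*Quantization.* Consider a remaining level $D=2^\ell D_0$ and a shift $\theta\in\Theta_D$, and put $N=D^p$. Let $c$ be the array that Lemma 1 assigns to $f_D$ and $\theta$, so that $|c|_u\le3^pD^{-s}$. Set
$$\delta=3^pD^{-s}\rho,\qquad \rho=\begin{cases}2^{(s+1)\ell},&\ell\le0,\\ 2^{(p+\gamma)\ell/u},&\ell>0.\end{cases}$$
Let $z_a$ be $c_a/\delta$ rounded toward zero.

If $\ell\le0$, then $|c-\delta z|_r\le\delta$ and $\sum|z_a|\le m:=N2^{(s+1)|\ell|}$.

If $\ell>0$, then $|c_a-\delta z_a|\le\min(\delta,|c_a|)$ gives $|c-\delta z|_r\le\delta^{1-u/r}|c|_u^{u/r}$. Since $z$ is integral, $\sum|z_a|\le\sum|z_a|^u\le m:=N\rho^{-u}=N_02^{-\gamma\ell}$.

In both cases,
$$|c-\delta z|_r\le3^pD_0^{-s}2^{-\gamma|\ell|},\qquad \min(m,N)\le N_02^{-\gamma|\ell|},\qquad |\log(m/N)|\le C|\ell|.\tag{3}$$
By Lemma 1 and (3), the function
$$g_0=\sum_{D,\theta}\delta\,\mu_{D,\theta}F_{D,\theta}z\tag{4}$$
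satisfies $\|f-g_0\|_r\le CR(k,q)$. Levels with $m<1$ have $z=0$, and we omit them. This leaves $O(\log k)$ terms, and in each of them $D,m,\delta\le k^C$.

*Counting leaves.* Put $\alpha=\nu/(2p(s+p+2))$, and call a level *central* if $2^{|\ell|}\le k^\alpha$. At a central level, $D\ge k^{1/(2p)}$, so $D^\nu\ge k^{\alpha(s+p+2)}$. We also have $m\le N_0k^{\alpha(s+1)}$, $N\le N_0k^{\alpha p}$ and $\delta\le3^pD_0^{-s}k^{\alpha(p+1)}$. Therefore
$$\max(m,N)D^{-\nu}\le N_0k^{-\alpha},\qquad \delta D^{-\nu}\le3^pD_0^{-s}k^{-\alpha}.\tag{5}$$

Write $z=z'+z''$. At a central level, $z''$ collects the entries of modulus greater than $D^\nu$. At any other level, $z''=z$. By (5) and (3) respectively, $z''$ has at most $N_0k^{-\alpha\gamma}$ nonzero entries. By Lemma 4, the functions $F_{D,\theta}z''$ and $\delta\mu_{D,\theta}$ together have size at most
$$C\big(D/q+k^{1-\alpha\gamma}\log^2k\big).\tag{6}$$

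At a central level, replace $F_{D,\theta}z'$ by the function from Lemma 5. By (3) and (5), its $\mathrm{sz}'$ is at most
$$C\big(k(1+|\ell|)2^{-\gamma|\ell|}+k^{1-\alpha}\log k+D/q\big).\tag{7}$$
By (5), these replacements change $g_0$ uniformly by $O(D_0^{-s}k^{-\alpha}\log k)=O(D_0^{-s})$.

Since $\sum_{D\le kq}D/q\le2k$, the bounds (6) and (7) sum to $O(k)$ over all terms. Lemma 2, with $k\le S=O(k)$, now gives the required tree, with an additional uniform error of at most $2^{-k}$.

Finally, suppose $s>p/u$. Then $|\delta z_a|\le|c_a|\le\|f_D\|_\infty\le CD^{p/u-s}$, which is summable over $D$. Thus $\|g_0\|_\infty\le C$, and both later changes were uniformly bounded. ∎

An *arithmetic formula* is a tree on $[-1,1]^p$ with leaves $w$ or $wt_j$, that is, a tree over the basis $\{1,t\}$.

**Corollary 1.** *Let $p\ge2$ and $k\ge2$. Every $f$ in the unit Hölder ball of $C^s([-1,1]^p)$ is within $C(k\log k)^{-s/p}$, uniformly, of an arithmetic formula with at most $k$ leaves and weights in $[-1,1]$.*

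*Proof.* Extend $f$ to a function of bounded $C^s$ norm supported in $[-2,2]^p$, and substitute $t_j=\tan(x_j/2)$. The result lies in $C\mathcal B^s_\infty$. Form the sum (4) with $q=1$ and $u=r=\infty$. Only levels $D\le D_0$ occur.

Let $P_{j,b}=2-2\cos(x_j-\theta_j-2\pi b/D)$. For $q=1$ and $p\ge2$, the proofs of Lemmas 4 and 5 compute $D^{-2p}\sum_az_a\prod_j\prod_{b\ne a_j}P_{j,b}$ through identities that hold for arbitrary factors $P_{j,b}$ of size $O(1)$. Apply them instead to $\tilde P_{j,b}=(1+t_j^2)P_{j,b}$, which is a quadratic in $t_j$ with bounded coefficients. By (1),
$$(1+t_j^2)^D\big(1+2\cos D(x_j-\theta_j)\big)=3(1+t_j^2)^D-\prod_b\tilde P_{j,b}.$$
Hence the bounds (6) and (7) hold over the basis $\{1,t\}$ for each term of (4) multiplied by $\prod_j(1+t_j^2)^{2D-1}$.

To remove this factor, let $E(t)=\frac12\sum_{0\le i<d}\big(\frac{1-t^2}2\big)^i$. It has size $O(d)$ by Horner's rule, and $1-2^{-d}\le(1+t^2)E(t)\le1$ on $[-1,1]$. Multiplying by $\prod_jE(t_j)^{2D-1}$ restores the term, which is bounded, with relative error at most $2pD2^{-d}$. For a suitable $d=O(\log k)$, these errors sum to $O(D_0^{-s})$. The additional cost is $O(D_0\log k)$, which is $O(k)$ because $p\ge2$. We conclude by Lemma 2. ∎

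**Remark 1.** The tree in Theorem 1 can be encoded in $O(k\log k)$ bits. Round $\delta$ and the coefficients of the factors in (1) and (2) to precision $\zeta$, identically in every copy. The identities used in Lemmas 3–5 remain valid for the rounded factors. At any point, all but at most one of the factors in (1) exceed $D^{-2}$, so the products in (1) change by $O(D^7\zeta)$. The factors in (2) lie in $[0,1]$. Thus $\zeta=k^{-C}$ suffices. Every other weight, including $\eta$, is an $O(\log k)$-bit integer times a power of two with exponent $O(k)$. When the first term of $R$ dominates, this code length matches the metric entropy of the class [2].

## 4 Necessary Number of Leaves

In this section, we show that neither term of $R(k,q)$ can be improved. The first comes from counting sign patterns, and the second from the degree. A direct count deteriorates as $q$ grows. We avoid this by restricting trees to shifted grids, on which high frequencies coincide with low ones.

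**Lemma 6.** *Fix a finite basis $\Phi$, points $x^{(1)},\dots,x^{(n)}$ and thresholds $\tau_1,\dots,\tau_n$. Trees $g$ with at most $k$ leaves and real weights produce at most $(200p|\Phi|n)^k$ vectors $(\mathbb I[g(x^{(i)})>\tau_i])_{i\le n}$.*

*Proof sketch.* Apply Warren's bound to each labeled tree. ∎

**Theorem 2.** *For all $k\ge2$ and $1\le q\le\infty$, there is $f\in\mathcal B^s_u$ such that $\|f-g\|_r\ge R(k,q)/C$ for every $g\in\mathcal W_{k,q}$.*

*Proof.* It suffices to treat the two terms separately.

*First term.* Let $D$ be the least power of two with $N=D^p\ge C_1k\log k$, for a large constant $C_1$. For $\omega\in\{-1,1\}^{\mathbb Z_D^p}$, let $f_\omega=D^{-s}F_{D,0}\,\omega$. This function belongs to $\mathcal B^s_\infty\subseteq\mathcal B^s_u$.

Let $Y=[-\frac1{4pD},\frac1{4pD}]^p$. The cubes $\xi_a+Y$ are disjoint, and each has measure $(4\pi p)^{-p}/N$. For $y\in Y$, we have $\prod_j\kappa_D(y_j)\ge(1-\frac1{4p})^p\ge\frac34$. Since the translated kernels are nonnegative and sum to one,
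$$\omega_a\,(F_{D,0}\,\omega)(\xi_a+y)\ge\tfrac12 .\tag{8}$$

Let $\Sigma$ be the set of all arrays $(\operatorname{sgn}g(\xi_a+y))_a$ with $g\in\mathcal W_{k,\infty}$ and $y\in Y$, where $\operatorname{sgn}0=-1$. By the angle addition formulas, a translated leaf is a sum of two leaves. On the grid $\{\xi_a\}$, frequencies matter only modulo $D$. Hence $g(\cdot+y)$ agrees on the grid with a member of $\mathcal W_{2k,D}$. By Lemma 6, if $C_1$ is large enough,
$$|\Sigma|\le(600pDN)^{2k}<e^{N/8}.$$

By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most an $e^{-N/8}$ fraction of all sign arrays. So some $\omega$ differs from every member of $\Sigma$ in more than $N/4$ entries. For this $\omega$ and every $g\in\mathcal W_{k,\infty}$, (8) gives
$$\|f_\omega-g\|_r\ge\int_Y\sum_a|(f_\omega-g)(\xi_a+y)|\,dy\ge\frac{D^{-s}}{8(4\pi p)^p}\ge\frac{(k\log k)^{-s/p}}{C}.$$

*Second term.* Assume $q<\infty$, and now choose $D$ with $kq\le D<2kq$. Every $g\in\mathcal W_{k,q}$ has degree at most $D$.

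If $u\ge r$, take $f=(2D)^{-s}\cos2Dx_1$. Then $\|f-g\|_r\ge\langle f-g,\cos2Dx_1\rangle=(2D)^{-s}/2$.

If $u<r$, let $h(x)=\cos(2Dx_1)\prod_j\kappa_D(x_j)$. Its frequencies in $x_1$ exceed $D$ in modulus, so $\langle g,h\rangle=0$. Its degree is below $4D$, and $\|h\|_v\le D^{-p/v}$ for all $v\ge1$. By Parseval's identity, $\|h\|_2^2=\frac12\|\kappa_D\|_2^{2p}\ge\frac12(\frac2{3D})^p$. Thus $f=(4D)^{-s}D^{p/u}h$ belongs to $\mathcal B^s_u$. With $1/r+1/r'=1$, Hölder's inequality gives
$$\|f-g\|_r\ge\frac{\langle f,h\rangle}{\|h\|_{r'}}\ge\frac{D^{-s+p/u-p/r}}C .$$
In both cases the error is $\Omega((kq)^{-s_*})$. ∎

**Corollary 2.** *For $p\ge2$, the number of leaves that arithmetic formulas with real weights need in order to approximate every function in the unit ball of $C^s([-1,1]^p)$ uniformly within $\varepsilon$ is $\Theta(\varepsilon^{-p/s}/\log(1/\varepsilon))$, as $\varepsilon\to0$.*

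*Proof.* Sufficiency is Corollary 1. For necessity, take $D$ and $f_\omega$ as in the first part of the proof of Theorem 2. By Bernstein's inequality, the functions $f_\omega(\pi t)$ have bounded $C^s$ norm. They take the values $\pm D^{-s}$ on a grid, in all $2^N$ sign patterns. By Lemma 6, formulas with $k$ leaves realize at most $(400pN)^k<2^N$ of these patterns. ∎

**Remark 2.** Each hard function above occupies a single level $f_D$. By Bernstein's inequality, $R(k,q)$ is therefore also the exact order for Sobolev balls, Hölder balls, and Besov balls $B^s_{u,v}$ with any $v$. The freedom to choose weights is essential. With a fixed finite basis and a fixed finite set of weights there are only $2^{O(k)}$ trees, and the proof of Corollary 2 gives uniform error $\Omega(k^{-s/p})$.

## 5 Consequences for Regression

In this section, $(x^{(i)},y^{(i)})_{i\le n}$ are i.i.d., $x$ is uniform on $\mathbb T^p$, and $f(x)=\mathbb E[y\mid x]$. The minimax squared error for smoothness $s$ has order $n^{-2s/(2s+p)}$ [8, 15]. Combining the classical approximation rate with an estimation error of $k\log n/n$ misses this by a power of $\log n$. Theorem 1 removes the loss.

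**Theorem 3.** *Let $p\ge2$, $s>p/u$ and $1\le q\le n$. Assume $f\in\mathcal B^s_u$ and $|y|\le B$ for a constant $B\ge\max(1,B_0)$. Put $k_n=\lceil n^{p/(2s+p)}/\log n\rceil$, and let $\hat g$ be a least squares estimator over $\mathcal G=\{g\in\mathcal T_{k_n,q}:\|g\|_\infty\le B\}$. Then*
$$\mathbb E\|\hat g-f\|_2^2=O(n^{-2s/(2s+p)}).$$
*Conversely, any estimator with values in $\mathcal W_{k,\infty}$ that attains this rate uniformly over $\mathcal B^s_u$ has $k=\Omega(k_n)$.*

*Proof.* Take $r=2$. If $u\ge2$, then $s_*=s>s/p$. If $u<2$, then $s_*-s/p>p/2-1/u\ge0$. So $R(k,q)=\Theta((k\log k)^{-s/p})$.

Apply Lemma 6 to $n$ design points, pairing each with all multiples of $1/n$ in $[-B,B]$. Two members of $\mathcal G$ with the same pattern differ by at most $1/n$ at every design point. Thus $\mathcal G$ has an empirical $1/n$-cover of logarithmic size $O(k_n\log n)$. Integrating the tail bound of Lemma 8 (Appendix B), and using that $\hat g$ minimizes the empirical risk, we obtain
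$$\mathbb E\|\hat g-f\|_2^2\le2\inf_{g\in\mathcal G}\|g-f\|_2^2+O\Big(\frac{k_n\log n}n\Big).$$
By Theorem 1 and the choice of $k_n$, both terms have the stated order. By Theorem 2, any estimator with values in $\mathcal W_{k,\infty}$ has worst-case risk $\Omega((k\log k)^{-2s/p})$, which gives the converse. ∎

The lower bound $\Omega(k\log(pq)-\log k!)$ of [19] uses each covariate at most once, so it requires $k<p$. Our construction gives a bound with the opposite sign on $\log k!$, using only two covariates. It concerns weights in $[-1,1]$, and makes no claim about the smaller class with $\|\mathbf w\|_1\le1$.

**Corollary 3.** *Let $p=2$, let $k$ be large, and let the noise be $N(0,\sigma^2)$. There is a finite family in $\mathcal T_{k,1}$, bounded by 2 and with pairwise $L_2$ distances at least $1/C$, with the following property. If the regression function is drawn uniformly from the family and $n\le\sigma^2\log(k!)/C$, then every estimator misidentifies it with probability at least $1/2$.*

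*Proof.* By Lemma 5 with $m=N$, we can choose $N=D^2=\Theta(k\log k)$ so that $\mathrm{sz}'(F_{D,0}\,\omega)\le\lfloor k/5\rfloor$ for every sign array $\omega$. Greedy packing gives at least $e^{N/8}$ arrays at pairwise Hamming distance at least $N/4$. By (8), their Fejér sums are $\Omega(1)$ apart in $L_2$. By Lemma 2, these sums are uniformly within $2^{-\lfloor k/5\rfloor}$ of members of $\mathcal T_{k,1}$, which form our family.

The Kullback–Leibler divergence between any two of the resulting sample distributions is at most $8n/\sigma^2$. By Fano's inequality [3], the error probability is at least $1-(8n/\sigma^2+\ln2)/(N/8)$. This exceeds $1/2$ when $n\le\sigma^2N/256$ and $N$ is large. ∎

## 6 Concluding Remarks

Some questions remain open. Our trees have short descriptions, but evaluating them involves severe cancellation, and we do not know whether the rate survives when every node must stay bounded. Theorem 3 also concerns an exact least squares solution. It would be useful to know whether a local search, such as the greedy method of [19], can reach the optimal number of leaves.

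## A Detailed Proofs

For a family of factors $P_i$, we write $\Pi(I)=\prod_{i\in I}P_i$. Empty products and empty sums are omitted from trees.

### A.1 Proof for Lemma 1

At each point, $F_{D,\theta}c$ is a convex combination of the $c_a$, and each weight has integral $D^{-p}$. Jensen's inequality gives the first claim.

By (2),
$$V(x):=D\kappa_D(x)(1+2\cos Dx)=4D\kappa_{2D}(x)-D\kappa_D(x).$$
So $V$ has degree less than $2D$, and its Fourier coefficients equal one on $[-D,D]$. Hence $h(x)=\int h(y)\prod_jV(x_j-y_j)\,dy$. The integrand has degree less than $3D$ in $y$, so the integral equals its average over the grid of spacing $2\pi/(4D)$. This grid is $\{\theta+\xi_a:\theta\in\Theta_D,\ a\in\mathbb Z_D^p\}$, which gives the expansion of $h$.

Since $|V|\le3D\kappa_D$ and $D\kappa_D$ is a probability density, for $u<\infty$ we have
$$|h(x)|^u\le3^{pu}\int|h(y)|^u\prod_jD\kappa_D(x_j-y_j)\,dy .$$
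Averaging over $x=\theta+\xi_a$ gives $|c^\theta|_u\le3^p\|h\|_u$. The case $u=\infty$ is immediate. The last claim follows from $\sum_\theta\|\mu_{D,\theta}\|_\infty\le3^p$ and $|c|_r\le D^{p(1/u-1/r)}|c|_u$. ∎

### A.2 Proof for Lemma 2

By induction, a tree with at most $S$ leaves, each taking a complex value of modulus at most one, has modulus at most $2^{S-1}$. Let $G_\eta=\eta g+O(\eta^2)$ be the given tree. By Cauchy's estimate on $|\eta|=1$, every coefficient of $G_\eta(x)$ has modulus at most $2^{S-1}$. For $\eta=4^{-S}$,
$$|G_\eta/\eta-g|\le2^{S-1}\eta/(1-\eta)\le2^{-S}.$$
This value of $\eta$ is an admissible weight for the basis function $1$. The factor $1/\eta=(1+1)^{2S}$ needs $4S$ more leaves. ∎

### A.3 Proof for Lemma 3

Let $I_0=\{1,\dots,M\}$ and $I_t=\{i:n_i\ge t\}$. For $t\ge1$, define
$$G_t=\sum_{i\in I_t}Q_{i,t}\,\Pi(I_t\setminus\{i\}).$$
Fix $t$, and partition $I_t$ into the nonempty sets among $J_Q=\{i\in I_t:Q_{i,t}=Q\}$. We claim that
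$$\prod_Q\Big[\Pi(J_Q)+Q\cdot\Big(\prod_{i\in J_Q}(P_i+\eta)-\Pi(J_Q)\Big)\Big]-\Pi(I_t)=\eta G_t+O(\eta^2).\tag{9}$$
Indeed, the bracket indexed by $Q$ equals
$$\Pi(J_Q)+\eta\,Q\sum_{i\in J_Q}\Pi(J_Q\setminus\{i\})+O(\eta^2),$$
and multiplying the brackets gives (9).

The left side of (9) uses each $P_i$, $i\in I_t$, four times and each $Q$ at most once. It has $O(|I_t|)$ further leaves, equal to $\eta$ or $-1$. Thus $\mathrm{sz}'(G_t)\le C|I_t|+Z$.

Since the sets $I_t$ are nested, the function in the lemma equals
$$\sum_t\Pi(I_0\setminus I_t)G_t=\Pi(I_0\setminus I_1)\Big(G_1+\Pi(I_1\setminus I_2)\big(G_2+\cdots\big)\Big).$$
Outside the $G_t$, each $P_i$ occurs at most once on the right. There are at most $T$ nonempty sets $I_t$ with $t\ge1$, and their sizes sum to $\sum_in_i$. ∎

### A.4 Proof for Lemma 4

Let $L$ be the largest power of two not exceeding $\min(q,D)$, and let $M=D/L\le1+2D/q$. For $(j,b)\in U:=\{1,\dots,p\}\times\mathbb Z_M$, put
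$$P_{j,b}=2-2\cos\big(L(x_j-\theta_j)-2\pi b/M\big).$$
Since $L\le q$, these factors have size $O(1)$. By (1), $1+2\cos D(x_j-\theta_j)=3-\prod_bP_{j,b}$, which proves the first claim.

Let $W_a=c_a\prod_j\kappa_L(x_j-\theta_j-\xi_{a,j})$. By (2), $\mathrm{sz}(W_a)=O(\log(KD))$. For $A\subseteq\mathbb Z_D^p$, define
$$U(A)=\{(j,a_j\bmod M):a\in A,\ j\le p\},\qquad G(A)=\sum_{a\in A}W_a\,\Pi\big(U(A)\setminus U(\{a\})\big).$$
If $A$ is split into nearly equal parts $A_1$ and $A_2$, then
$$G(A)=G(A_1)\,\Pi\big(U(A)\setminus U(A_1)\big)+G(A_2)\,\Pi\big(U(A)\setminus U(A_2)\big).$$
The two products cost $O(|A|)$ leaves, because $|U(A)|\le p|A|$. The recursion has depth $O(\log 2D)$ and ends at $G(\{a\})=W_a$. Hence $\mathrm{sz}(G(A))=O(|A|\log(KD))$.

Now let $A$ be the support of $c$. By (1) and (2),
$$F_{D,\theta}c=M^{-2p}\,\Pi\big(U\setminus U(A)\big)\,G(A),$$
which needs $O(M)$ more leaves. ∎

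### A.5 Proof for Lemma 5

Let $L$ be the largest power of two not exceeding $D^\nu$ if $p\ge2$, and not exceeding $\min(q,D^\nu)$ if $p=1$. In both cases, $N/L\le2ND^{-\nu}+2D/q$. It therefore suffices to obtain $\mathrm{sz}'(g)=O(N/L+H/\log D)$.

Partition $\mathbb Z_D^p$ into $N/L$ ordered *rows* of length $L$:

- If $p\ge2$, split $\mathbb Z_D$ into intervals $J$ of length $L$. The rows are the sets $\{a_1\}\times J\times\{(a_3,\dots,a_p)\}$.
- If $p=1$, let $M=D/L$. For $0\le i<M$, row $i$ is $\{i+Mb:0\le b<L\}$.

*Encoding the rows.* Describe each nonzero entry by its value $v$ and its distance $d$ from the preceding nonzero entry of its row. For the first nonzero entry, measure from the position just before the row. A positive integer $i$ has a prefix code of length at most $1+2\log i$. So the entry has a prefix code of length at most
$$3+2\log d+2\log|v|\le\beta:=3+4\nu\log D .$$

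Suppose there are $n_0\ge1$ nonzero entries, so that $n_0\le\min(m,N)$. Their distances sum to at most $N$, and their moduli sum to at most $m$. By concavity of the logarithm, the total code length is at most
$$n_0\Big(3+4\log\frac{\max(m,N)}{n_0}\Big)\le6n_0\ln\frac{e\max(m,N)}{n_0}\le CH .$$
The last step uses that the middle expression increases with $n_0$ up to $\max(m,N)$.

In each row, group consecutive nonzero entries into *chunks*, closing a chunk as soon as its code length reaches $\beta$. Every chunk has fewer than $2\beta$ bits, and only the last chunk of a row can have fewer than $\beta$. The total number of chunks is therefore
$$O(N/L+H/\log D).\tag{10}$$

Regard a chunk as a vector in $\mathbb Z^L$, so that each row of $z$ is the sum of at most $T=L$ chunks. A chunk is determined by its bit string and the position from which its first distance is measured. Hence all chunks belong to a set $\mathcal V\subset\mathbb Z^L$ with
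$$|\mathcal V|\le L2^{2\beta+1}=O(D^{9\nu}).$$

*The case $p\ge2$.* Let $P_{j,b}=2-2\cos(x_j-\theta_j-2\pi b/D)$ and $\Lambda_{j,i}=\prod_{b\ne i}P_{j,b}$. By (1), $D^{2p}F_{D,\theta}z=\sum_az_a\prod_j\Lambda_{j,a_j}$.

A *strip* consists of the $D$ rows that share $J,a_3,\dots,a_p$. Fix a strip, and index the entries of a chunk $\mathbf v\in\mathcal V$ by $J$. Define
$$Q_{\mathbf v}=\sum_{i\in J}v_i\prod_{b\in J\setminus\{i\}}P_{2,b}.$$
This function has size $O(L(L+\log D))=O(D^{2\nu})$. The contribution of the strip to $D^{2p}F_{D,\theta}z$ is
$$\Big(\prod_{b\notin J}P_{2,b}\prod_{j\ge3}\Lambda_{j,a_j}\Big)\cdot\sum_{a_1}\Lambda_{1,a_1}\sum_{\mathbf v\text{ a chunk of row }a_1}Q_{\mathbf v}.$$
The first factor has size $O(D)$. Lemma 3 applies to the second factor, with $TZ=O(D^{12\nu})=O(D)$. So a strip costs $O(D)$ leaves plus $O(1)$ leaves per chunk. Summing over the $N/(DL)$ strips and using (10) proves the claim, with $g=F_{D,\theta}z$.

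*The case $p=1$.* Put $y=x-\theta$. By (2),
$$F_{D,\theta}z=\sum_{i=0}^{M-1}\kappa_M\Big(Ly-\frac{2\pi i}M\Big)\sum_{b=0}^{L-1}z_{i+Mb}\,\kappa_L\Big(y-\frac{2\pi b}L-\frac{2\pi i}D\Big).$$
Define $g$ by rounding the shift $2\pi i/D$ in the inner kernel down to a multiple $\tau_i$ of $D^{-4\nu}$. Since $|\kappa_L'|\le L$, each inner sum changes by at most $L\cdot D^\nu\cdot L\cdot D^{-4\nu}\le D^{-\nu}$. The outer kernels are nonnegative and sum to one, so $\|g-F_{D,\theta}z\|_\infty\le D^{-\nu}$.

The inner sum for row $i$ is now the sum of $Q_{\mathbf v,\tau_i}$ over its chunks $\mathbf v$, where
$$Q_{\mathbf v,\tau}=\sum_bv_b\,\kappa_L(y-2\pi b/L-\tau).$$
There are $O(D^{13\nu})$ such functions. By (2) and $L\le q$, each has size $O(L\log D)=O(D^{2\nu})$.

By (1), the $i$-th outer kernel is $M^{-2}\prod_{b\ne i}P_b$, where $P_b=2-2\cos(Ly-2\pi b/M)$ has size $O(1)$. Lemma 3 applies with $TZ=O(D^{16\nu})$, which is $O(M)$ because $M\ge D^{19\nu}$. Together with (10), this proves the claim. ∎

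### A.6 Proof for Lemma 6

By adding leaves of weight zero, we may assume that there are exactly $k$ leaves. There are at most $4^k$ shapes, $2^k$ choices of operations and $(p|\Phi|)^k$ choices of leaf labels. For each choice, $g(x^{(i)})-\tau_i$ is a polynomial of degree at most $k$ in the $k$ weights. If $n\ge k$, Lemma 7 gives at most $(8en)^k$ patterns. If $n<k$, the same bound is trivial. The claim follows because $64e<200$. ∎

## B Technical Lemmas

The first lemma is Warren's bound, in the form given in [7].

**Lemma 7.** *If $n\ge k$ and $d\ge1$, then $n$ real polynomials of degree at most $d$ in $k$ variables realize at most $(8edn/k)^k$ sign vectors in $\{-1,0,1\}^n$.*

The second is Theorem 11.4 of [8], with its parameters set to $\epsilon=1/2$ and $\alpha=\beta=t/2$.

**Lemma 8.** *Let $B\ge1$, let $|y|\le B$, and let $\mathcal G$ be a class of functions bounded by $B$. Let $\mathcal N(\cdot)$ be the largest empirical $L_1$ covering number of $\mathcal G$ on $n$ points. Let $\hat\Delta(g)$ be the empirical mean squared error of $g$ minus that of the regression function $f$. Then, for every $t>0$,*
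$$\mathbb P\big[\exists g\in\mathcal G:\|g-f\|_2^2\ge2\hat\Delta(g)+t\big]\le14\,\mathcal N\Big(\frac t{80B}\Big)\exp\Big(-\frac{tn}{5136B^4}\Big).$$
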